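# Observation Noise Can Hide the Causal Direction of Supercritical Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated cumulants of a stable multivariate Hawkes process are unchanged when its timestamps are shifted independently at random, so its causal graph can be sought without knowing the noise. We show that stability is essential. We consider supercritical Hawkes processes with a spectral gap, observed under unknown smooth noise with a finite exponential moment, and determine exactly when two such models can be told apart with certainty from one infinite record. This is possible if and only if they differ in their growth rate, their type proportions, or one second-order spectrum. If these agree and the noise densities are everywhere positive, the two laws are mutually absolutely continuous. For every spectral radius above one, we construct networks with opposite causal directions, each with its own noise, that no method can consistently distinguish. One construction uses only nonnegative reporting delays. We also show that the reproduction number of an exponential kernel can be confused with any larger value. Under the same assumptions, known noise never causes such confusion.

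## 1. Introduction

Multivariate Hawkes processes (MHPs) describe events that trigger further events, such as infections in several regions or posts on several platforms. The support of the excitation matrix records who triggers whom. In an epidemic, this graph and the reproduction number are most needed while the number of cases grows. They must then be learned from a single outbreak whose timestamps are distorted by incubation and reporting.

Trouleau et al. (2021) modeled this distortion by *random translations*. Each event is shifted independently, with an unknown law that depends on its dimension. They showed that the integrated cumulants of a stable MHP are invariant under such noise. The NPHC estimator of Achab et al. (2017), which matches cumulants up to third order, therefore remains consistent under its identifiability hypothesis. Stability means that the integrated excitation matrix has spectral radius $\rho<1$, which excludes a growing outbreak.

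In this work, we ask whether any method can extend this guarantee to $\rho>1$. The answer is no, for every $\rho>1$. Our contributions are the following.

- **A characterization.** For supercritical MHPs with a spectral gap and smooth noise with an exponential moment, we find all that can be consistently learned from one record. It is a second-order object that we call the *signature* (Theorem 1).
- **Examples.** An edge can be reversed, and the source of an outbreak can be moved to any of $d$ nodes, without changing the signature (Theorem 2). The reproduction number of an exponential kernel can be raised arbitrarily (Theorem 3).
- **The role of the noise.** If the noise is known or absent, distinct excitation matrices in this class are always distinguishable (Corollary 2).

The intuition is that noise mixes each event with about $\lambda(t)$ others, where $\lambda(t)$ is the intensity. Counts are then nearly Gaussian, and third-order statistics supply information at a rate of order $1/\lambda(t)$. Under exponential growth, the total is finite.

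## 2. Related Works

Trouleau et al. (2019) studied constant shifts of each dimension, and Deutsch & Ross (2021) fitted univariate processes to distorted timestamps. Several works show that second-order statistics can be ambiguous for stationary processes: Bonnet et al. (2024) under superposed Poisson noise, Kresin et al. (2026) for time orientation, and Jung & Lee (2026) under common signals. The last two turn to third-order statistics as a remedy. Our lower bounds concern the entire law of the observations, so no statistic of any order is a remedy. Inference for supercritical Hawkes processes with exact timestamps appears in Delattre & Fournier (2016) and Sornette (2026).

The closest precedent is the theorem of Lockhart (1982). It states that the generation sizes of a supercritical Galton–Watson process allow consistent estimation of nothing beyond the offspring mean and variance. Wei & Winnicki (1990) and Braunsteins et al. (2025) extended it to immigration and to controlled branching. These results concern Markov chains of counts. Our observation is not Markov and contains the real-valued timestamp of every event. It determines a whole matrix-valued function, and we obtain a necessary and sufficient condition.

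The threshold in our gap assumption is the usual one for Gaussian fluctuations of branching processes (Iksanov et al., 2024). Our proof borrows a permanent bound from Han & Niles-Weed (2024), and a use of Kakutani's theorem from the study of perturbed lattices (Peres & Sly, 2014).

## 3. Preliminaries

We write $\hat f(s)=\int e^{-st}f(t)\,dt$ for the Laplace transform, $*$ for convolution, and $A^*$ for the conjugate transpose. A *configuration* is a set of points in $\mathbb R\times\{1,\dots,d\}$ with finitely many points before each time. We identify it with its vector of counting functions. Two laws are *equivalent* if they have the same null sets.

### 3.1. Supercritical Hawkes Processes

An MHP $N$ starts empty at time $0$ and has intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^d\int_{[0,t)}G_{ij}(t-\tau)\,dN_j(\tau).$$
Here $\mu_i>0$, and the kernels $G_{ij}\ge0$ are integrable and vanish on $(-\infty,0)$. The causal graph has an edge $j\to i$ when $G_{ij}\neq0$. Let $\Psi=\sum_{n\ge1}G^{*n}$, and let $\rho$ be the spectral radius of $\hat G(0)$.

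**Assumption 1 (growth with a gap).** There are $\alpha>0$, $\gamma_0\in(0,\alpha/2)$, a vector $v$ with positive entries, and a nonzero vector $w\ge0$ such that
$$\int_0^\infty e^{-\gamma_0t}\,\big|\Psi(t)-e^{\alpha t}vw^T\big|\,dt<\infty .$$

Then $R(s):=(I-\hat G(s))^{-1}$ is analytic on $\operatorname{Re}s>\gamma_0$, except for a simple pole at $\alpha$ with residue $vw^T$. Hence $\hat G(\alpha)v=v$ and $\rho>1$. For rational $\hat G$, partial fractions show that Assumption 1 holds when this is the only pole with $\operatorname{Re}s\ge\alpha/2$. An example is $G(t)=e^{-t}\Gamma$, where $\Gamma$ is irreducible with Perron root $\rho>1$ and its other eigenvalues have real parts below $(1+\rho)/2$.

### 3.2. Random Translations

Each event of type $i$ is shifted by an independent variable with density $f_i$. The resulting configuration $\tilde N$ is observed on the whole real line. A *model* is a triple $(\mu,G,f)$, and its *law* is the law of $\tilde N$.

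**Assumption 2 (smooth noise).** Each $f_i$ is positive on some $(a_i,\infty)$, with $-\infty\le a_i<\infty$, and zero elsewhere. It is $C^1$, its derivative is locally absolutely continuous, and
$$\int(1+e^{-\alpha x})\Big(f_i+|f_i''|+\frac{(f_i')^2}{f_i}\Big)dx<\infty .$$

Gaussian noise and Gamma delays of shape at least $3$ qualify. The assumption is preserved by adding an independent variable $X$ with $\mathbb Ee^{-\alpha X}<\infty$, because $(f'*F)^2/(f*F)\le((f')^2/f)*F$ for any law $F$.

## 4. Methodology

### 4.1. The Signature

Scale $v$ so that the numbers
$$K_i:=v_i\hat f_i(\alpha)$$
sum to one. With $V=\operatorname{diag}(v)$ and $D(s)=\operatorname{diag}(\hat f_i(s))$, define
$$\Sigma(s):=D(s)\big(R(s)VR(s)^*-V\big)D(s)^*,\qquad \operatorname{Re}s=\alpha/2. \tag{1}$$
The *signature* of the model is $(\alpha,K,\Sigma)$. Its entries are the growth rate, the observed type proportions, and the spectrum of the fluctuations around exponential growth. It does not depend on $\mu$.

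The noise acts on the outside in (1), because an event has one displacement, shared by the links to its parent and its children. This differs from Corollary 2 of Trouleau et al. (2021), where the noise is convolved into the kernel. We derive (1) directly.

### 4.2. What One Outbreak Reveals

**Theorem 1.** *Let $P$ and $P'$ be the laws of two $d$-dimensional models satisfying Assumptions 1 and 2.*

1. *If their signatures differ, then $P$ and $P'$ are mutually singular.*
2. *If their signatures agree, then $P$ and $P'$ are not mutually singular.*
3. *If their signatures agree and all noise densities of both models are positive on $\mathbb R$, then $P$ and $P'$ are equivalent.*

The proof is in Appendix A. We shift time to remove the random size of the outbreak. We then show that the distant future of the record, including the position of every point, can be generated from a Gaussian process that depends only on the signature.

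**Corollary 1.** *In case 2, no sequence of statistics of $\tilde N$ converges in probability to different constants under $P$ and $P'$. In case 3, any sequence that converges in probability to a constant under $P$ converges to the same constant under $P'$.*

*Proof.* In case 2, a subsequence would converge almost surely under both laws, which would make them singular. In case 3, $P(A_n)\to0$ implies $P'(A_n)\to0$. ∎

The statistics may use the entire infinite record and unlimited computation.

### 4.3. Known Noise

**Corollary 2.** *Suppose that two MHPs satisfy Assumption 1 and have different kernel matrices. If both are observed exactly, or both under the same noise satisfying Assumption 2, then their laws are mutually singular.*

The proof is in Appendix B. The failures below are therefore caused by the combination of growth and unknown noise.

## 5. Examples

All models in this section satisfy Assumptions 1 and 2, and their exogenous intensities are arbitrary positive numbers. Let $U,U'$ be standard Gaussian, and let $E_\kappa$ be exponential with rate $\kappa$, all independent. Proofs are in Appendix C.

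### 5.1. The Causal Direction

**Theorem 2.** *Fix any $\rho>1$ and $\sigma>0$. All networks below have spectral radius $\rho$.*

*(a) Let*
$$G(t)=e^{-t}\begin{pmatrix}\rho&0\\1&0\end{pmatrix},$$
*with noise $\sigma U+U'^2/2$ in dimension 1 and $\sigma U-U'^2/(2\rho)$ in dimension 2. Exchanging the labels 1 and 2, in both the kernels and the noise, gives an equivalent law.*

*(b) Let*
$$G(t)=\begin{pmatrix}\rho e^{-t}&0\\ \tfrac12(e^{-t/2}-e^{-t})&\tfrac12e^{-t}\end{pmatrix},$$
*and let $G'$ be $G$ with the labels exchanged. There are noise densities $f$ for $G$ and $f'$ for $G'$, all supported on $[0,\infty)$, for which the two laws are not mutually singular.*

*(c) Let $d\ge2$, and let $\kappa\in(0,1)$ solve $\kappa(\kappa+\rho-1)=\rho/d$. For $j,k\ge2$, let*
$$G_{11}=\rho e^{-t},\qquad G_{1j}=0,\qquad G_{j1}=\kappa te^{-t},\qquad G_{jk}=\tfrac{1-\kappa}{d-1}e^{-t}.$$
*Let the noise be $\sigma U+E_\kappa$ in dimension 1 and $\sigma U-E_\rho$ in the others. All relabelings of this model have equivalent laws.*

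In (a), the only edge between the two nodes is $1\to2$ in one model and $2\to1$ in the other. By Corollary 1, any method that is consistent for the first model reports the wrong direction in the second, with probability tending to one. Part (b) rules out consistency even when no event is ever reported early. In (c), one node drives all the others and receives nothing from them, yet no method can consistently name it.

### 5.2. The Reproduction Number

**Theorem 3.** *Let $d=1$ and $G(t)=\rho e^{-t}$ with $\rho>1$. Let the noise be $X+E_\kappa$, where $\kappa>0$ and $X$ is independent and satisfies Assumption 2 with $\alpha=\rho-1$. For every $\rho'>\rho$, there are a kernel*
$$G'(t)=c_1e^{-\beta_1t}+c_2e^{-\beta_2t},\qquad c_1,c_2>0,\qquad \textstyle\int G'=\rho',$$
*and a rate $\kappa'$, such that $G'$ with noise $X+E_{\kappa'}$ has the same signature. The two laws are thus not mutually singular, and they are equivalent if $X$ is Gaussian.*

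For instance, one outbreak with unknown delays cannot consistently separate a reproduction number of $1.01$ from one of $100$.

## 6. Conclusion

The stability hypothesis behind the noise robustness of cumulant methods cannot be relaxed to $\rho<1+\epsilon$ for any $\epsilon>0$, whatever the estimator. Above the threshold, and under Assumptions 1 and 2, one record determines exactly the signature. Knowing the noise restores identifiability. Our results concern consistency and do not give numerical error probabilities. They leave open the critical case $\rho=1$ and processes without the gap.

## Appendix A. Proof of Theorem 1

### A.1. Setup

Fix $\gamma$ with $\max(\gamma_0,\alpha/3)<\gamma<\alpha/2$. When two models have the same $\alpha$, we use the same $\gamma$ for both. Put
$$\varepsilon=(\alpha/2-\gamma)/4,\qquad \eta=(\alpha+\varepsilon)/2 .$$
Then $\eta/2<\gamma<\alpha/2<\eta<\alpha$.

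Divide each interval $(m,m+1]$, $m=0,1,\dots$, into $2^{\lceil\varepsilon m/\log2\rceil}$ equal cells. Call the cells $I_k=(t_k,t_{k+1}]$. Their lengths satisfy $\Delta_k\asymp e^{-\varepsilon t_k}$. With $u_k=e^{(\gamma+2\varepsilon)t_k}$, we have
$$\sum_k\frac{e^{\gamma t_k}}{u_k}<\infty,\qquad \sum_k\frac{u_k}{(\Delta_ke^{\alpha t_k})^{1/2}}<\infty, \tag{2}$$
since the interval $(m,m+1]$ contributes $O(e^{-\varepsilon m})$ and $O(e^{-\varepsilon m/2})$, respectively.

By the random time change theorem, $N_i(t)=Y_i(\Lambda_i(t))$, where $\Lambda_i(t)=\int_0^t\lambda_i$ and the $Y_i$ are independent unit-rate Poisson processes. Let $\mathcal F=\sigma(N,Y)$. The shift $X_{in}$ of the $n$-th event of type $i$ is independent of $\mathcal F$. Bounds $O(e^{ct})$ hold for all real $t$, and implied constants may be random but are almost surely finite.

Define the matrix-valued measure
$$Q(dt)=I\delta_0(dt)+\big(\Psi(t)1_{t\ge0}-e^{\alpha t}vw^T\big)dt\quad\text{on }\mathbb R .$$
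For $c\in[\gamma_0,\alpha)$, the weight $e^{-ct}$ is $|Q|$-integrable, so convolution with $Q$ preserves $O(e^{ct})$. Direct integration gives $\hat Q=R$ on $\operatorname{Re}s=\alpha/2$. Convolution with $f_i$, $f_i'$ or $f_i''$ preserves $O(e^{ct})$ for $c\in[0,\alpha]$.

A *tail event* is a measurable set of configurations that is unaffected by adding or deleting finitely many points.

### A.2. Linearization

**Lemma 1.** *There is an unbounded random variable $W$, almost surely positive, with the following property. Put $L=-\alpha^{-1}\log W$, and let $\circ$ denote the time shift $N^\circ(t)=N(t+L)$. Then $N^\circ=O(e^{\alpha t})$ and*
$$N^\circ(t)=ve^{\alpha t}+O(e^{\eta t}). \tag{3}$$

*Proof.* Let $M=N-\Lambda$ and $b(t)=\mu t_++M(t)$, both zero for $t<0$. From $N=b+G*N$ we get $N=b+\Psi*b$, that is,
$$N(t)=Wve^{\alpha t}+Q*b(t),\qquad W=w^T\!\int_0^\infty e^{-\alpha t}b(t)\,dt. \tag{4}$$
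The cluster representation gives $\mathbb EN=\mu t_++\Psi*(\mu t_+)=O(e^{\alpha t})$, and $\mathbb EM_i(t)^2=\mathbb EN_i(t)$. By Doob's inequality and Borel–Cantelli, $b=O(e^{\eta t})$. This proves the bounds once we know that $W>0$.

Split $N$ according to the interval $[n,n+1)$ that contains the immigrant of each cluster. Up to time shifts, the parts are i.i.d. Hawkes processes with exogenous intensity $\mu1_{[0,1)}$. The same calculation gives them i.i.d. limits $W_n\ge0$, with
$$\mathbb EW_0=w^T\mu\int_0^\infty e^{-\alpha t}\min(t,1)\,dt>0.$$
Since $W\ge e^{-\alpha n}W_n$ for all $n$, we have $W>0$ almost surely. Splitting $\mu$ into equal parts shows that $W_0$ is infinitely divisible. It has positive mean and vanishes with positive probability, so it is nonconstant. It is therefore unbounded, and so is $W$. ∎

Let $\Xi_i(t)=Y_i(v_ie^{\alpha t})$, with points $\xi_{i1}<\xi_{i2}<\cdots$. The triples $(i,\xi_{in},X_{in})$ form a Poisson process $\mathcal P$ with intensity
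$$\nu(\{i\},d\xi,dx)=\alpha v_ie^{\alpha\xi}f_i(x)\,d\xi\,dx.$$
Write $f=\operatorname{diag}(f_i)$ and $J(t)=\big(f*(Q-I\delta_0)\big)((-\infty,t])$. With $e_j$ the $j$-th unit vector, define
$$\psi_t(j,\xi,x)=\big(1_{\xi+x\le t}\,I+J(t-\xi)\big)e_j,\qquad Z(t)=Ke^{\alpha t}+\int\psi_t\,d(\mathcal P-\nu).$$
We have $J=O(e^{ct})$ for every $c\in[\gamma_0,\alpha)$. Take $c>\alpha/2$ for negative arguments and $c=\gamma_0$ for positive ones. This gives
$$\|\psi_t\|_{L^p(\nu)}=e^{\alpha t/p}\|\psi_0\|_{L^p(\nu)}<\infty\qquad(2\le p\le\alpha/\gamma). \tag{5}$$

**Lemma 2.** *Almost surely, $\tilde N^\circ(t_k)=Z(t_k)+O(e^{\gamma t_k})$. The process $\zeta(t)=e^{-\alpha t/2}(Z(t)-Ke^{\alpha t})$ has covariance*
$$C(h):=\mathbb E\,\zeta(t+h)\zeta(t)^T=\frac{\alpha}{2\pi}\int e^{\mathrm i\omega h}\,\frac{\operatorname{diag}(K)+\Sigma(s)}{|s|^2}\,d\omega,\qquad s=\frac\alpha2+\mathrm i\omega. \tag{6}$$

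*Proof.* Put $\bar Y_i(y)=Y_i(y)-y$. Bernstein's inequality and a union bound over integer pairs show that, for each $\theta>0$, almost surely
$$|\bar Y_i(y)-\bar Y_i(y')|\le C(1+y+y')^\theta(1+|y-y'|)^{1/2}\quad\text{for all }y,y'\ge0.$$
Let $M^\Xi(t)=\Xi(t)-ve^{\alpha t}$, which is $O(e^{\eta t})$. We have $M_i^\circ=\bar Y_i(\Lambda_i^\circ)$ and $M_i^\Xi=\bar Y_i(v_ie^{\alpha t})$, and $\Lambda^\circ=ve^{\alpha t}+O(e^{\eta t})$. As $\eta/2<\gamma$, it follows that $M^\circ-M^\Xi=O(e^{\gamma t})$. For $t\le0$, both terms are simply $O(e^{\alpha t})$. Substituting in (4) yields
$$N^\circ-\Xi=(Q-I\delta_0)*M^\Xi+O(e^{\gamma t}). \tag{7}$$

Let $\tau_{in}$ be the points of $N_i^\circ$, and let $\tilde\Xi_i$ count the points $\xi_{in}+X_{in}$. Given $\mathcal F$,
$$\tilde N_i^\circ(t)-\tilde\Xi_i(t)=\sum_n\big(1_{\tau_{in}+X_{in}\le t}-1_{\xi_{in}+X_{in}\le t}\big)$$
is a sum of independent terms bounded by one. Its mean is $f_i*(N_i^\circ-\Xi_i)(t)$. Both sequences of points increase, so the second moments of the terms sum to $f_i*|N_i^\circ-\Xi_i|(t)=O(e^{\eta t})$. By Bernstein's inequality and Borel–Cantelli, the sum is within $O(e^{\gamma t_k})$ of its mean at all grid points. With (7), on the grid,
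$$\tilde N^\circ=\tilde\Xi+f*(Q-I\delta_0)*M^\Xi+O(e^{\gamma t}).$$
The first two terms add up to $Z$. The exchange of the convolution and the Poisson integral is valid because $\|1_{\xi\le t}\|_{L^2(\nu)}=O(e^{\alpha t/2})$.

Finally, the Fourier transform of $y\mapsto e^{-\alpha y/2}(1_{x\le y}I+J(y))e_j$ is $s^{-1}(e^{-sx}I+D(R-I))e_j$. Multiply this vector by its conjugate transpose, integrate against $v_jf_j(x)\,dx$, and sum over $j$. Since $|e^{-sx}|^2=e^{-\alpha x}$, the result is $|s|^{-2}(\operatorname{diag}(K)+\Sigma)$. Plancherel's identity gives (6). ∎

### A.3. Rebuilding the Timestamps from Counts

For a real array $z=(z_{ik})$, let $\mathcal S(z,\cdot)$ be the law of the following configuration. Draw independent standard Gaussians $U_{ik}$, and set $c_{ik}=\lfloor z_{ik}+u_kU_{ik}\rfloor$. In each cell $I_k$, place $(c_{i,k+1}-c_{ik})_+$ independent points of type $i$, with density proportional to $e^{\alpha t}$.

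Write $H^2$ for the squared Hellinger distance, so that $\mathrm{TV}\le H$ and $H^2\le\min(2,\chi^2)$. The next lemma adapts the permanent argument of Han & Niles-Weed (2024) to a reference density other than the average.

**Lemma 3.** *Draw independent points from densities $(1+g_a)q$, $a=1,\dots,n$, and list them in uniformly random order. Their joint law $\mathsf P$ satisfies*
$$H^2(\mathsf P,q^{\otimes n})\le\frac Cn\Big(\sum_a\|g_a\|^2+\Big\|\sum_ag_a\Big\|^2\Big),$$
*where the norms are in $L^2(q)$ and $C$ is absolute.*

*Proof.* Put $\tau=n^{-1}\sum\|g_a\|^2$ and $\beta=\|n^{-1}\sum g_a\|$. We may assume $\tau+n\beta^2\le1/2$. Let $\Gamma_{ab}=\langle1+g_a,1+g_b\rangle$. Squaring the likelihood ratio gives $1+\chi^2=\operatorname{perm}(\Gamma)/n!$.

Wick's formula gives $\operatorname{perm}\Gamma=\mathbb E\prod_a|z_a|^2$, where $z$ is a circular complex Gaussian vector with covariance $\Gamma$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\Gamma/n$. By the AM–GM inequality,
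$$1+\chi^2\le\frac1{n!}\,\mathbb E\Big(\frac1n\sum_a|z_a|^2\Big)^n=\sum_{k_1+\dots+k_n=n}\ \prod_j\ell_j^{k_j}.$$
Testing on the constant vector gives $\ell_1\ge1$. The trace is $1+\tau$, so $\sum_{j\ge2}\ell_j\le\tau$. Therefore $1+\chi^2\le\ell_1^n/(1-\tau)$.

For a constant $x$ and a centered $y\in L^2(q)$,
$$\frac1n\sum_a\langle1+g_a,x+y\rangle^2\le x^2+2\beta|x|\|y\|+\tau\|y\|^2\le(1+2\beta^2)(x^2+\|y\|^2).$$
Thus $\ell_1\le1+2\beta^2$, and $1+\chi^2\le e^{2n\beta^2}/(1-\tau)\le1+C(\tau+n\beta^2)$. ∎

**Lemma 4.** *Let $z_{ik}=\tilde N_i^\circ(t_k)$. For every tail event $A$, $\ \mathbb P(\tilde N^\circ\in A)=\mathbb E\,\mathcal S(z,A)$.*

*Proof.* Work conditionally on $\mathcal F$. It suffices to show that the two configurations, restricted to $(t_k,\infty)$, have total variation distance tending to zero. We first resample the positions within the cells and then perturb the counts.

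*Positions.* Fix a type and drop its index. Fix a cell $I\subset(m,m+1]$ of length $\Delta$. Put $\mathcal E=\int_Ie^{\alpha t}dt\asymp\Delta e^{\alpha m}$ and $q=e^{\alpha t}/\mathcal E$ on $I$. The $n$-th point lands in $I$ with probability $p_n$, and it then has density $(1+g_n)q$. With $\varphi_n(t)=e^{-\alpha t}f(t-\tau_n)$,
$$p_ng_n=\mathcal E\Big(\varphi_n-\int_I\varphi_nq\Big). \tag{8}$$
Let $\iota=(f'-\alpha f)^2/f$. Bounding (8) by $\mathcal E\int_I|\varphi_n'|$ and applying Cauchy–Schwarz gives
$$p_n\|g_n\|^2\le C\Delta^2\int_I\iota(t-\tau_n)\,dt.$$
Summed over $n$ and over all cells in $(m,m+1]$, this is at most
$$C\Delta^2\int\iota(x)N^\circ(m+1-x)\,dx\le C\Delta^2e^{\alpha m}. \tag{9}$$

Next, put $r=N^\circ-ve^{\alpha t}$. Then
$$\varphi:=\sum_n\varphi_n=e^{-\alpha t}(f'*N^\circ)=\alpha K+e^{-\alpha t}(f'*r).$$
By (3), both $\varphi-\alpha K$ and $\varphi'=e^{-\alpha t}((f''-\alpha f')*r)$ are $O(e^{(\eta-\alpha)t})$. For large $m$, it follows from this and (8) that
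$$\bar n:=\sum_np_n\ge c\Delta e^{\alpha m},\qquad\Big\|\sum_np_ng_n\Big\|\le C\Delta^2e^{\eta m}. \tag{10}$$

Condition further on the cell in which each point lands. The cells and types are then independent, and Lemma 3 applies to each. The number of points in $I$ is below $\bar n/2$ with probability at most $4/\bar n$. The landing indicators are independent, so averaging over them gives
$$\mathbb EH^2\le\frac C{\bar n}\Big(1+\sum_np_n\|g_n\|^2+\Big\|\sum_np_ng_n\Big\|^2\Big).$$
By (9) and (10), the sum over the cells in $(m,m+1]$ is at most
$$C\big(\Delta^{-2}e^{-\alpha m}+\Delta+\Delta^2e^{(2\eta-\alpha)m}\big)=O(e^{-\varepsilon m}).$$
This is summable in $m$, and $H^2$ is subadditive over products. Hence resampling all positions after $t_k$ changes the law by $o(1)$.

*Counts.* Let $e_{ik}$ be the unit array at $(i,k)$. We claim that, for large $k$,
$$\mathrm{TV}(z,z+e_{ik})\le C(\Delta_ke^{\alpha t_k})^{-1/2}. \tag{11}$$
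Condition on the set $B$ of type-$i$ labels that land in $I_{k-1}\cup I_k$, and on the positions of all other points. Every coordinate of $z$ except $z_{ik}$ is then fixed, and $z_{ik}$ is a constant plus a sum $S$ of independent Bernoulli variables. Such a sum is unimodal, and the classical concentration bound gives
$$\mathrm{TV}(S,S+1)=\max_j\mathbb P(S=j)\le C(1+\operatorname{Var}S)^{-1/2}.$$
Choose $x_0$ with $f_i>0$ on $[x_0-1,x_0+2]$. By (3), at least $ce^{\alpha t_k}$ labels satisfy $t_k-\tau_{in}\in[x_0,x_0+1]$. Each of them lies in $B$ independently with probability at least $c\Delta_k$, and then contributes at least $c$ to $\operatorname{Var}S$. Averaging over $B$ proves (11).

Apply the triangle inequality to finitely many coordinates and pass to the limit. Adding $\lfloor u_lU_{il}\rfloor$ to every $z_{il}$ with $l\ge k$ changes the law by at most $C\sum_{l\ge k}u_l(\Delta_le^{\alpha t_l})^{-1/2}$. This tends to zero by (2). ∎

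### A.4. Gaussian Replacement

Let $Z^G$ be the Gaussian process with the mean and covariance of $Z$. By (6), its law depends only on the signature. Inside $\mathcal S$, processes are evaluated on the grid.

**Lemma 5.** *For every tail event $A$, $\ \mathbb P(\tilde N^\circ\in A)=\mathbb E\,\mathcal S(Z^G,A)\in\{0,1\}$.*

*Proof.* The Gaussian vectors $(z_{il}+u_lU_{il})_{l\ge k}$ for two arrays $z,z'$ are within total variation $\sum_i\sum_{l\ge k}|z_{il}-z'_{il}|/u_l$. By (2),
$$z_{ik}-z'_{ik}=O(e^{\gamma t_k})\quad\Longrightarrow\quad\mathcal S(z,A)=\mathcal S(z',A). \tag{12}$$
Lemmas 2 and 4 now give $\mathbb P(\tilde N^\circ\in A)=\mathbb E\,\mathcal S(Z,A)$.

Let $B$ be an event depending only on the cells between $t_k$ and $t_{k'}$, and put $h(z)=\mathcal S(z,B)$. This is a Gaussian smoothing of a function with values in $[0,1]$. Its second and third derivatives along $y$ are bounded by $C\|y\|_u^2$ and $C\|y\|_u^3$, where $\|y\|_u=\sum_{l=k}^{k'}|y_l|/u_l$ and $C$ is absolute. With $p=\alpha/\gamma\in(2,3)$, the Taylor remainder satisfies
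$$\mathcal R(z,y):=h(z+y)-h(z)-\nabla h(z)\cdot y-\tfrac12y^T\nabla^2h(z)y,\qquad|\mathcal R(z,y)|\le C\|y\|_u^p.$$
Let $Z_\theta$ be the sum of the mean, a compensated integral of $\psi$ against a Poisson process of intensity $\theta\nu$, and $\sqrt{1-\theta}$ times an independent centered copy of $Z^G$. The generators of the two parts give
$$\frac d{d\theta}\mathbb Eh(Z_\theta)=\mathbb E\int\mathcal R(Z_\theta,\psi)\,d\nu.$$
By Minkowski's inequality and (5),
$$|\mathbb Eh(Z)-\mathbb Eh(Z^G)|\le C\Big(\sum_{l\ge k}\frac{e^{\gamma t_l}}{u_l}\Big)^p.$$
The bound is uniform in $k'$ and $B$, so it extends to all events after $t_k$. Letting $k\to\infty$ proves the equality.

For fixed $z$, Kolmogorov's zero–one law gives $\mathcal S(z,A)\in\{0,1\}$. Take an orthonormal basis $(\phi_n)$ of $L^2(\nu)$ made of simple functions, and represent
$$Z^G(t)=Ke^{\alpha t}+\sum_n\langle\psi_t,\phi_n\rangle U_n$$
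with i.i.d. standard Gaussians $U_n$. By Hölder's inequality and (5), each coefficient is $O(e^{\gamma t})$. By (12), $\mathcal S(Z^G,A)$ is unaffected by any finite number of the $U_n$. It is therefore almost surely constant. ∎

### A.5. Different Signatures

Generate a configuration $\omega$ from $\mathcal S(Z^G,\cdot)$. Gaussian tail bounds show that $c_{ik}-Z_i^G(t_k)=o(e^{\alpha t_k/2})$ and that $c_{ik}$ is eventually increasing in $k$. Hence $\omega(t_k)=Z^G(t_k)+o(e^{\alpha t_k/2})$.

The normalized process $e^{-\alpha t/2}(Z^G(t)-Ke^{\alpha t})$ is stationary Gaussian with a spectral density, so it is mixing. Every large dyadic time of a given denominator lies on the grid. Put $\zeta_\omega(t)=e^{-\alpha t/2}(\omega(t)-Ke^{\alpha t})$. Almost surely,
$$e^{-\alpha t}\omega(t)\to K,\qquad\frac1n\sum_{m\le n}\zeta_\omega(m+h)\zeta_\omega(m)^T\to C(h)\quad\text{for all dyadic }h.$$
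This is a tail event, so it also holds for $\tilde N^\circ$ by Lemma 5. In particular, $e^{-\alpha t}\tilde N(t)\to WK$.

We can thus read $\alpha$, $K$ and $W$ from $\tilde N$, then form $\tilde N^\circ$, and then read $C$. By (6) and continuity, $C$ determines $\Sigma$. The signature is almost surely a fixed measurable function of $\tilde N$, which proves part 1.

### A.6. Equal Signatures

**Step 1: $P$ and $P'$ have the same null tail events.** The time $T_1$ of the first true event is exponential with rate $c=\sum_i\mu_i$. It is independent of the process seen from $T_1$. Thus $L=T_1+L_0$, where $(L_0,\tilde N^\circ)$ is independent of $T_1$.

Let $\theta_\ell$ shift a configuration to the right by $\ell$, so that $\tilde N=\theta_L\tilde N^\circ$. For a tail event $A$, Lemma 5 shows that $\mathbb P(\theta_\ell\tilde N^\circ\in A)$ is zero or one. The set $\mathcal L_A$ of shifts where it equals one is the same for both models. Integrating over $T_1$,
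$$P(A)=\int_{\mathcal L_A}\mathbb E\big[ce^{-c(\ell-L_0)}1_{L_0<\ell}\big]\,d\ell.$$
The integrand is positive for every $\ell$, because $L_0\le L$ and $W$ is unbounded. So $P(A)=0$ exactly when $\mathcal L_A$ is Lebesgue null. The same holds for $P'$.

**Step 2: deleting and inserting points.** We use Kakutani's theorem (1948): if $\mathsf P_n\ll\mathsf Q_n$ for all $n$ and $\sum_nH^2(\mathsf P_n,\mathsf Q_n)<\infty$, then $\bigotimes\mathsf P_n\ll\bigotimes\mathsf Q_n$.

By (3), the gaps $\tau_{i,n+1}-\tau_{in}$ that start in $(m,m+1]$ are $O(e^{(\eta-\alpha)m})$, and their total length is $O(1)$. Therefore $\sum_n(\tau_{i,n+j}-\tau_{in})^2<\infty$ for each $j$. Also,
$$H^2\big(f_i(\cdot-a),f_i(\cdot-b)\big)\le\frac{(a-b)^2}4\int\frac{(f_i')^2}{f_i},$$
and $f_i(\cdot-a)\ll f_i(\cdot-b)$ when $a\ge b$.

Condition on $\mathcal F$, delete a fixed finite set of labels, and relabel the rest in order. Kakutani's theorem shows that the resulting law is absolutely continuous with respect to the original one. There are countably many finite sets of labels. Writing $\omega_{>T}$ for the restriction of $\omega$ to $(T,\infty)$, we conclude that
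$$\operatorname{law}(\tilde N_{>T})\ll P. \tag{13}$$
Let $\Pi$ be an independent Poisson process with standard Gaussian intensity in each type. If every $f_i$ is positive on $\mathbb R$, the same argument applies to inserting finitely many points at the front of the list. Then $\operatorname{law}(\tilde N+\Pi)\ll P$, and so
$$\operatorname{law}(\tilde N_{>T}+\Pi)\ll P. \tag{14}$$
These statements hold for $P'$ as well.

**Step 3: part 2.** Suppose that $P(A)=1$ and $P'(A)=0$. The set
$$\{\omega:\omega_{>T}\in A\text{ for all large integers }T\}$$
is a tail event. By (13), it has probability one under $P$ and zero under $P'$. This contradicts Step 1.

**Step 4: part 3.** Suppose that $P'(A)=0$, and put
$$A_T=\{\omega:\mathbb P(\omega_{>T}+\Pi\in A)>0\}.$$
By (14) for $P'$, each $A_T$ is $P'$-null. The tail event $\limsup_{T\in\mathbb N}A_T$ is then $P'$-null, and hence $P$-null by Step 1.

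Under the first model, condition on $\mathcal F$, on the labels that land in $(-\infty,T]$, and on the positions of all other points. The finitely many remaining points have a joint density, so their law is absolutely continuous with respect to that of $\Pi$. Hence $P(A\setminus A_T)=0$ for every $T$, and $P(A)=0$. Exchanging the two models completes the proof. ∎

## Appendix B. Proof of Corollary 2

Suppose that the noise is common and the laws are not singular. By Theorem 1 the signatures agree, so $v=v'$. Each $\hat f_i$ is analytic and not identically zero on $0<\operatorname{Re}s<\alpha$. We may therefore cancel $D$ in (1), which gives $RVR^*=R'VR'^*$ on the line $\operatorname{Re}s=\alpha/2$. Hence
$$\Theta(s)=V^{-1/2}(I-\hat G'(s))R(s)V^{1/2}$$
is unitary on this line.

Since $(I-\hat G'(\alpha))v=0$, the pole at $\alpha$ cancels, and $\Theta$ is analytic on $\operatorname{Re}s\ge\alpha/2$. By symmetry, so is $\Theta^{-1}$. Both tend to $I$ at infinity in this half-plane, by the Riemann–Lebesgue lemma. The formula $\Theta(s)=(\Theta(\alpha-\bar s)^*)^{-1}$ extends $\Theta$ to a bounded entire function. Thus $\Theta=I$ and $G=G'$.

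For exact timestamps, add the same Gaussian noise to both processes. Singularity after adding noise implies singularity before. ∎

## Appendix C. Proofs of Theorems 2 and 3

Put $\alpha=\rho-1$. On the line $\operatorname{Re}s=\alpha/2$ we have $\bar s=\alpha-s$. Write $x=|s|^2=s(\alpha-s)$ and $\langle\kappa\rangle=\kappa(\kappa+\alpha)$. Then
$$|s-\alpha|^2=x,\qquad|s+\kappa|^2=x+\langle\kappa\rangle,\qquad\rho-s=\bar s+1,\qquad\langle1\rangle=\rho.$$
The kernel $\rho e^{-t}$ has resolvent $r=(s+1)/(s-\alpha)$, with $|r|^2=1+\rho/x$.

In each model below, $R$ is rational. Its only pole in the closed right half-plane is a simple one at $\alpha$, with a residue of the required form. So Assumption 1 holds. Both $K$ and $\Sigma$ are linear in $v$, so it suffices to match them for some scaling of $v$ in each model. Theorem 1 then gives the claims.

### C.1. Theorem 2(a)

Let $\phi$ be the Laplace transform of the law of $\sigma U$. We have
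$$R=\begin{pmatrix}r&0\\ (s-\alpha)^{-1}&1\end{pmatrix},\qquad v=(1,1/\rho),\qquad\hat f_1=\frac{\phi}{(s+1)^{1/2}},\qquad\hat f_2=\frac{\sqrt\rho\,\phi}{(\bar s+1)^{1/2}}.$$
Therefore
$$RVR^*-V=\frac1x\begin{pmatrix}\rho&s+1\\ \bar s+1&1\end{pmatrix},\qquad\Sigma=\frac{|\phi|^2}x\begin{pmatrix}\rho/|s+1|&\sqrt\rho\\ \sqrt\rho&\rho/|s+1|\end{pmatrix}.$$
Also $\hat f_1(\alpha)=\phi(\alpha)/\sqrt\rho$ and $\hat f_2(\alpha)=\sqrt\rho\,\phi(\alpha)$, so $K_1=K_2$. The signature is invariant under exchanging the labels. ∎

### C.2. Theorem 2(b)

Put $a=\langle1/2\rangle=(2\rho-1)/4$. Here $R_{11}=r$, $R_{12}=0$, $R_{21}=r/(2s+1)^2$, $R_{22}=(s+1)/(s+\frac12)$ and $v=(1,(2\alpha+1)^{-2})$. The entries $(1,1)$, $(2,1)$ and $(2,2)$ of $RVR^*-V$ are
$$\frac\rho x,\qquad\frac{x+\rho}{x(2s+1)^2},\qquad\frac{p(x)}{x|2s+1|^4},\qquad\text{where }p(x)=\rho+\frac\rho ax+\frac{\rho-a}{a^2}x^2.$$
The discriminant of $p$ is $-\rho(\rho+1)/a^2<0$. So $p(s(\alpha-s))$ has four nonreal roots $s_0,\bar s_0,\alpha-s_0,\alpha-\bar s_0$. Set
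$$q(s)=(1-s/s_0)(1-s/\bar s_0),\qquad q^\dagger(s)=q(\alpha-s)/q(\alpha).$$
Both are real quadratics with nonreal roots and value $1$ at $0$. On the line, $p(x)=\rho|q(s)|^2/q(\alpha)$.

Let $\phi=(1+2s)^{-n}$ with $n\ge5$. Write $q=c_0+c_1(1+2s)+c_2(1+2s)^2$, so that $c_2>0$ and $c_1^2<4c_0c_2$. With $y=t/2$, the function $q\phi$ is the Laplace transform of
$$\frac{e^{-y}y^{n-3}}{2(n-3)!}\Big(c_2+\frac{c_1y}{n-2}+\frac{c_0y^2}{(n-1)(n-2)}\Big),\qquad t>0.$$
For large $n$, we have $(n-1)c_1^2<4(n-2)c_0c_2$. This is then a probability density, positive on $(0,\infty)$, that satisfies Assumption 2. The same holds for $q^\dagger\phi$.

In the first model, take $\hat f_1=q\phi$ and $\hat f_2=(1+2s)^2\phi$, the latter being a Gamma law. Then
$$K=\phi(\alpha)\,(q(\alpha),1),\qquad\Sigma=\frac{|\phi|^2}x\begin{pmatrix}\rho|q|^2&(x+\rho)q\\(x+\rho)\bar q&\rho|q|^2/q(\alpha)\end{pmatrix}.$$
In the second model, use $q^\dagger$ in place of $q$, exchange the labels, and multiply $v$ by $q(\alpha)$. Since $q^\dagger(\alpha)=1/q(\alpha)$, and $q^\dagger=\bar q/q(\alpha)$ on the line, this gives the same $K$ and $\Sigma$. ∎

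### C.3. Theorem 2(c)

Let $\phi$ be as in C.1, so that $\hat f_1=\phi\kappa/(s+\kappa)$ and $\hat f_j=\phi\rho/(\rho-s)$. For $j,k\ge2$,
$$R_{11}=r,\qquad R_{j1}=\frac{\kappa r}{(s+1)(s+\kappa)},\qquad R_{jk}=1_{j=k}+\frac{1-\kappa}{(d-1)(s+\kappa)}.$$
Take $v_1=1$ and $v_j=\kappa/(\rho(\alpha+\kappa))$. Every $K_i$ then equals $\phi(\alpha)\kappa/(\alpha+\kappa)$. Using $\langle\kappa\rangle=\rho/d$, we find
$$\hat f_jR_{j1}=\frac{\rho}{x+\rho}\hat f_1r,\qquad\sum_{l\ge2}R_{jl}\bar R_{kl}-1_{j=k}=\frac{\rho-\langle\kappa\rangle}{(d-1)(x+\langle\kappa\rangle)}=\frac{\langle\kappa\rangle}{x+\langle\kappa\rangle}.$$
It follows that $\Sigma_{11}=\Sigma_{j1}=|\hat f_1|^2\rho/x$ and
$$\Sigma_{jk}=|\hat f_1|^2\Big(\frac{\rho^2}{x(x+\rho)}+\frac\rho{x+\rho}\Big)=|\hat f_1|^2\frac\rho x.$$
All entries of $\Sigma$ coincide, so the signature is invariant under every relabeling. ∎

### C.4. Theorem 3

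For $d=1$, we have $K=1$ and $\Sigma=|\hat f|^2(|R|^2-1)/\hat f(\alpha)$. The summand $E_\kappa$ contributes the factor $\langle\kappa\rangle/(x+\langle\kappa\rangle)$, and $X$ contributes the same factor in both models.

Choose $\beta_2>\max(\kappa,1)$, and define $\beta_1\in(0,\min(\kappa,1))$ by $\langle\beta_1\rangle\langle\beta_2\rangle=\rho\langle\kappa\rangle$. Let
$$R'(s)=\frac{(s+\beta_1)(s+\beta_2)}{(s-\alpha)(s+\kappa)}.$$
Then $\hat G'=1-1/R'=\sum_ic_i/(s+\beta_i)$, where
$$c_1=\frac{(\alpha+\beta_1)(\kappa-\beta_1)}{\beta_2-\beta_1}>0,\qquad c_2=\frac{(\alpha+\beta_2)(\beta_2-\kappa)}{\beta_2-\beta_1}>0.$$
Define $\kappa'>0$ by $\langle\kappa'\rangle=\rho\langle\kappa\rangle/(\langle\beta_1\rangle+\langle\beta_2\rangle-\langle\kappa\rangle)$. Expanding $|R'|^2$ gives
$$(|R'|^2-1)\,\frac{\langle\kappa'\rangle}{x+\langle\kappa'\rangle}=\frac\rho x\cdot\frac{\langle\kappa\rangle}{x+\langle\kappa\rangle},$$
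so the signatures agree.

The new reproduction number is $\hat G'(0)=1+\alpha\kappa/(\beta_1\beta_2)$, which is continuous in $\beta_2$. It tends to $\rho$ as $\beta_2\downarrow\max(\kappa,1)$. It tends to infinity as $\beta_2\to\infty$, because $\beta_1\le\rho\langle\kappa\rangle/(\alpha\beta_2^2)$. It therefore takes every value $\rho'>\rho$. ∎
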